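\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{The Minimax Rate for Estimating a Network from\\ Incomplete Event Data with a General Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an autoregressive generalized linear model, the events at one time step set the event rates at the next through a link function. When events go unrecorded, existing estimators of the network rely on special algebraic or analytic properties of the link. We determine what is possible without them. For Bernoulli and Poisson networks with $M$ nodes, every Lipschitz link with slope locally bounded away from zero, and every reporting probability $p>0$, we give a polynomial-time algorithm that estimates the incoming weights of a node of in-degree $\rho$ from $T$ time steps with squared error $\rho\,T^{-\kappa}\,\mathrm{polylog}(MT)$. The exponent $\kappa$ is the smallest squared correlation between a count and its record. For thinned Poisson counts it is exactly $p$. The algorithm needs no model for the rates of the other nodes. In this setting the exponent is optimal: arbitrarily close to any smooth link there is a smooth link for which every estimator has error $T^{-\kappa-o(1)}$ or more, once $\rho\gg\log T$. In the worst case over links, recording a fraction $p$ of Poisson events therefore turns $T$ samples into $T^{p}$. The results also cover spurious events.
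\end{abstract}

\section{Introduction}

Records of crimes, infections and neural spikes are used to infer which parts of a network excite or inhibit which others. Such records are rarely complete. An event that nobody reported still changes what happens next, and the analyst cannot tell it apart from a period in which nothing occurred.

Mark, Raskutti and Willett \cite{mrw} studied this problem for binary events and the logistic link. They corrected the Taylor series of the likelihood term by term and obtained squared error of order $\log^2(MT)/T$ per edge. Their argument needs the reporting probability $p$ to exceed $1/\pi$, a number that comes from the complex singularities of the logistic function. They asked whether the network is identifiable below this value, and they left open the treatment of other generalized linear models (GLMs) and of non-binary counts.

A link function is a modeling choice, and seldom has a scientific reason to be analytic. With complete data, any Lipschitz link with slope bounded below gives error of order $1/T$. We ask what the corresponding universal rate is when the data are incomplete. The answer is a power of $T$ whose exponent depends on $p$. We compute this exponent and attain it in polynomial time.

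\subsection{Problem Formulation}

The true counts $X_t\in\mathbb{N}^M$ and the records $Z_t\in\mathbb{N}^M$ are adapted to a filtration $(\cF_t)$. Given $\cF_{t-1}$, the pairs $(X_{t,j},Z_{t,j})$, $j\le M$, are independent and follow one of two models:
\begin{equation}\label{eq:model}
\begin{aligned}
X_{t,j}&\sim\mathrm{Bernoulli}(\theta_{t,j}),& Z_{t,j}\mid X_{t,j}&\sim\mathrm{Bernoulli}(q+pX_{t,j});\\
X_{t,j}&\sim\mathrm{Poisson}(\theta_{t,j}),& Z_{t,j}\mid X_{t,j}&\sim\mathrm{Binomial}(X_{t,j},p)*\mathrm{Poisson}(q).
\end{aligned}
\end{equation}
The rates $\theta_{t,j}$ are $\cF_{t-1}$-measurable and lie in $[\alpha,\beta]$, where $0<\alpha<\beta$. The parameters $p\in(0,1]$ and $q\ge0$ are known. In the Bernoulli model $\beta<1$ and $p+q\le1$. When $q=0$ each event is recorded with probability $p$, and $q>0$ adds spurious events. We exclude the case $(p,q)=(1,0)$ of complete data. Only $Z_1,\dots,Z_T$ are observed.

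We estimate the network one row at a time. Fix a target node $m$ and suppose that
\begin{equation}\label{eq:glm}
\theta_{t+1,m}=g(\nu^\ast+a^{\ast\top}X_t),\qquad |\nu^\ast|+\|a^\ast\|_1\le r,\qquad \|a^\ast\|_0\le\rho .
\end{equation}
Here $g$ is known, $(\nu^\ast,a^\ast)$ is unknown, and $r>0$ is any constant. The link $g$ takes values in $[\alpha,\beta]$. Its domain is $[-r,r]$ in the Bernoulli model and $\R$ in the Poisson model. We call it \emph{admissible} if it is Lipschitz and its slope is bounded below by a positive number on each bounded interval.

Nothing further is assumed about the rates of the other nodes. They may follow GLMs of their own or respond to outside influences, and the process need not be stationary. The model of \cite{mrw} is the Bernoulli case with $q=0$ in which every node obeys \eqref{eq:glm} with the logistic link. Let $\cP(g)$ be the set of processes satisfying \eqref{eq:model} and \eqref{eq:glm}, and let
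\[
\cR_T(g)=\inf_{\hat a}\sup_{\cP(g)}\E\|\hat a-a^\ast\|_2^2 .
\]

Write $V(\theta)=\theta(1-\theta)$ in the Bernoulli model and $V(\theta)=\theta$ in the Poisson model. The squared correlation between a count of rate $\theta$ and its record, and its least value, are
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\frac{p^2V(\theta)}{V(q+p\theta)},\qquad \kappa=\min_{\alpha\le\theta\le\beta}\kappa(\theta)\in(0,1).
\end{equation}
For $q=0$ this gives $\kappa=p$ in the Poisson model and $\kappa=p(1-\beta)/(1-p\beta)$ in the Bernoulli model.

\section{Related Work}

For complete data, sparse autoregressive GLMs are analyzed in \cite{hrw,pandit}. General monotone links can be handled through the estimating equation used in \cite{kkks,jnxx}, which we also use. For linear models with missing or noisy covariates, corrected second moments preserve the $1/T$ rate \cite{lw,brt}. The linear autoregressive case is treated in \cite{ddc}.

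Nonlinear results in high dimensions have centered on the logistic link. Goel, Kane and Klivans \cite{gkk} learn Ising models from entries erased or flipped at a constant rate. Their loss is the exponential of a linear form, so it factors over coordinates and has an exact unbiased estimator. This device has no threshold at $1/\pi$, but it is tied to logistic conditional probabilities. Recent work studies logistic regression with missing covariates \cite{cvsp} and the recovery of Ising models from low-order moments \cite{jsvlm}.

General regression functions have been considered with additive measurement error in fixed dimension. Under Gaussian noise, the bounds of Butucea and Taupin \cite{bt} are logarithmic when the weighted regression function has finite smoothness. Exponents that are ratios of variances appear when the function or the design is as smooth as the noise \cite{bt,bc}. We know of no earlier polynomial rate for general Lipschitz links that allows for incomplete counts and growing in-degree.

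\subsection{Lossy Population Recovery}

The closest technical precedent is population recovery, where one estimates the probability of a binary string from samples with erased entries. Moitra and Saks \cite{ms} introduced complex analysis to that problem, and sharp exponents were found in \cite{psw,dos}. In \cite{psw}, erasure restricts a generating function to a smaller disk tangent to the unit circle. The three-lines theorem then controls its value at an interior point of the unit disk. We borrow this idea.

Our problem requires the generating function of all $M$ counts on the unit torus, where interpolation inside the unit disk gives nothing. We use the conditional independence in \eqref{eq:model} to continue past the torus with a bound of exactly one per node. Such bounds multiply without loss, which removes the dimension from the estimate.

\subsection{Contributions}

\begin{itemize}
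\item We estimate any Fourier coefficient of the true counts from the records, with a trade-off between bias and magnitude that does not depend on $M$ (Lemma~\ref{lem:inversion}).
\item We give a polynomial-time estimator with squared error $\rho T^{-\kappa}$, up to logarithms, for every admissible link and all $p$, $q$ and $r$ (Theorem~\ref{thm:upper}). In particular the weights are always identifiable.
\item We show that no estimator improves on the exponent $\kappa$ for a dense set of smooth links (Theorem~\ref{thm:lower}). For every $p<1$, an arbitrarily small smooth change in the logistic link can rule out the rate $1/T$.
\item We show that first-order memory is essential. With two lags, no polynomial rate holds uniformly over links with given slope bounds (Proposition~\ref{prop:lags}).
\end{itemize}

\section{Proposed Estimation Procedure}\label{sec:estimation}

Write $b=(\nu,a)$ and $\bar x=(1,x)$, with coordinates indexed by $0,\dots,M$. The field
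\[
G_t(b)=\E\big[\big(g(b^\top\bar X_t)-X_{t+1,m}\big)\bar X_t\mid\cF_{t-1}\big]
\]
is the gradient of a convex function and vanishes at $b^\ast$. The difficulty is to estimate its nonlinear part. A Fourier expansion of $g$ reduces this to estimating the means of the characters $u^X=\prod_j u_j^{X_j}$, where $|u_j|=1$. Their unbiased estimators can be exponentially large in the number of nodes involved, so we accept a bias.

\subsection{Definition of \texorpdfstring{$\widehat\chi_u$}{the Character Estimator}}

Consider a single node. The statistic $\tilde Z=(Z-q)/p$ is unbiased for $X$, and its variance given $X=x$ is an affine function $s(x)=s_0+s_1x$. In the Bernoulli model $s(0)=V(q)/p^2$ and $s(1)=V(q+p)/p^2$. In the Poisson model $s_0=q/p^2$ and $s_1=(1-p)/p$. The law of total variance gives the polynomial identity
\begin{equation}\label{eq:total}
V(x)+s(x)=\frac{V(q+px)}{p^2},\qquad\text{and hence}\qquad
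d:=\frac{\kappa}{1-\kappa}=\min_{\alpha\le\theta\le\beta}\frac{V(\theta)}{s(\theta)}.
\end{equation}

Let $|u|=1$ and $v=u-1$. For real $x$ and complex $\zeta$, define in the Bernoulli model
\begin{equation}\label{eq:FB}
F_x(\zeta)=\frac{1+v(x-\zeta s_1/2)}{1+\zeta(s_0|v|^2-s_1v)/2},\qquad \psi_{u,\zeta}(Z)=F_{\tilde Z}(\zeta),
\end{equation}
and in the Poisson model
\begin{equation}\label{eq:FP}
F_x(\zeta)=\exp\Big(\frac{vx-\zeta s_0|v|^2/2}{1-\zeta s_1v/2}\Big),\qquad
\psi_{u,\zeta}(Z)=F_{-q/p}(\zeta)\Big(1+\frac{v/p}{1-\zeta s_1v/2}\Big)^{Z}.
\end{equation}
We want $F_\theta(0)=\E_\theta u^X$. On the line $\re\zeta=1$, the statistic $\psi_{u,\zeta}$ is bounded by one and is unbiased for $F_\theta(\zeta)$. We extrapolate from this line to the origin by a formula of Carleman type \cite{aizenberg}.

Now let $u=(u_1,\dots,u_M)$ and $H\ge1$. Draw $y\sim\mathcal N(0,1/2)$, put $\zeta=1+\ii y$, and define
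\begin{equation}\label{eq:chi}
\widehat\chi_u(Z)=\frac{e^{1+2\ii y}H^{\zeta}}{2\sqrt\pi\,\zeta}\prod_{j=1}^M\psi_{u_j,\zeta}(Z_j).
\end{equation}

\begin{lemma}[Stable inversion]\label{lem:inversion}
For every $M$, every $u$ with $|u_j|=1$ for all $j$, and every rate vector $\theta\in[\alpha,\beta]^M$,
\[
|\widehat\chi_u(Z)|\le H,\qquad \big|\E_\theta\widehat\chi_u(Z)-\E_\theta u^X\big|\le \frac{e^{d^2}}{d}\,H^{-d}.
\]
\end{lemma}

\subsection{Definition of \texorpdfstring{$\widehat G_t$}{the Gradient Estimator}}

Let $R=1$ in the Bernoulli model and $R=5\log(MT)$ in the Poisson model. Set
\begin{equation}\label{eq:lambda}
H=\Big(\frac{\sqrt T}{\log(MT)}\Big)^{1-\kappa},\qquad
\lambda=R^2\Big(\frac{\log(MT)}{\sqrt T}\Big)^{\kappa}.
\end{equation}
We assume $H\ge1$, since otherwise the estimator $\hat a=0$ meets our bounds.

Extend $g$ from $[-rR,rR]$, and the identity function from $[-R,R]$, to periodic functions by reflection at the endpoints. Write their Fourier series as $\sum_k c_ke^{\ii\omega_kx}$ and $\sum_l c'_le^{\ii\omega'_lx}$, and let $W=\sum_{|k|,|l|\le T}|c_kc'_l|$. As with random Fourier features \cite{rr}, draw a pair $(k,l)$ from this range with probability $|c_kc'_l|/W$. For each $j$, the function
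\[
x\mapsto \frac{c_kc'_l}{|c_kc'_l|}\exp\big(\ii\omega_kb^\top\bar x+\ii\omega'_l\bar x_j\big)
\]
has the form $z\,u^x$, where $z$ and the entries of $u$ have modulus one. With this $z$ and $u$, put
\[
\widehat G_{t,j}(b)=W\re\big(z\,\widehat\chi_u(Z_t)\big)-Z^\circ_{t+1,m}Z^\circ_{t,j}.
\]
Here $Z^\circ_{t,0}=1$, and $Z^\circ_{t,j}=(\min(Z_{t,j},R)-q)/p$ for $j\ge1$. The draws of $(k,l,y)$ are fresh at each time.

\subsection{Proposed Optimization}\label{sec:opt}

We feed these statistics to mirror descent and restart on shrinking sets, following \cite{anw,jkt}. Let $D_k=2^{-k}r$ and $(\nu^{(0)},a^{(0)})=0$. Stage $k\ge0$ runs online mirror descent on
\[
\cK_k=\big\{(\nu,a):\ |\nu|+\|a\|_1\le r,\ \ \|a-a^{(k)}\|_1\le D_k,\ \ |\nu-\nu^{(k)}|\le(1+4\beta)D_k\big\}
\]
and computes the average $(\bar\nu,\bar a)$ of its iterates. Let $C_1$ be the constant in \eqref{eq:stage} below.
\begin{itemize}
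\item If $D_k<32C_1\rho\lambda$, we stop and return $\hat a=\bar a$.
\item Otherwise $\nu^{(k+1)}=\bar\nu$, and $a^{(k+1)}$ keeps the $\rho$ entries of $\bar a$ of largest modulus.
\end{itemize}
If some $\cK_k$ is empty we return $0$.

The number of stages is known in advance, and is $O(\log T)$ because $\lambda\ge T^{-1/2}$. We use only odd times $t$, and divide them into consecutive stages of equal length $T_0\gtrsim T/\log T$. Each step evaluates explicit products and solves one convex projection. The procedure makes one pass over the data and takes time polynomial in $M$ and $T$.

\section{Learning Rates}

We first bound the error of this procedure, and then show that its exponent cannot be improved. The symbol $\lesssim$ hides constants that depend only on $p,q,\alpha,\beta,r$ and the slope bounds of $g$.

\subsection{Statistical Error}

\begin{theorem}[Accuracy for every link]\label{thm:upper}
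Let $g$ be admissible. For every process in $\cP(g)$, the output of Section~\ref{sec:opt} satisfies $\|\hat a-a^\ast\|_2^2\lesssim\min(\rho\lambda^2,\lambda)$ with probability at least $1-\frac1{MT}$. In particular,
\[
\|\hat a-a^\ast\|_2^2\lesssim\rho\,R^4\Big(\frac{\log^2(MT)}{T}\Big)^{\kappa}.
\]
\end{theorem}

If every node obeys \eqref{eq:glm}, the bound holds for all rows at once with probability at least $1-1/T$. Thresholding then recovers the signed graph whenever the nonzero weights exceed a constant times $\sqrt\rho\,\lambda$ in absolute value. The second bound, $\lambda$, requires no sparsity. There is no separate optimization error, because the theorem concerns the output of the algorithm.

\subsection{Optimality}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\rho=\rho_T$ and $M=M_T>\rho_T$ satisfy $\rho_T/\log T\to\infty$. Let $g_0$ be an admissible $C^\infty$ link, $k\ge1$ and $\varepsilon>0$. There is an admissible $C^\infty$ link $g$, not depending on $T$, with $\|g-g_0\|_{C^k}\le\varepsilon$ and the following property. For all large $T$, the class $\cP(g)$ contains two processes such that:
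\begin{enumerate}
\item their vectors $a^\ast$ have different supports, and all nonzero entries are at least $T^{-\kappa/2-o(1)}$;
\item the two laws of $(Z_1,\dots,Z_T)$ are at total variation distance $o(1)$.
\end{enumerate}
Consequently $\cR_T(g)\ge T^{-\kappa-o(1)}$.
\end{theorem}

The two theorems together give the main result.

\begin{cor}[Minimax exponent]
Suppose in addition that $\rho\log M=T^{o(1)}$. Then $\cR_T(g)\le T^{-\kappa+o(1)}$ for every admissible link, and
\[
\cR_T(g)=T^{-\kappa+o(1)}
\]
for a dense set of smooth admissible links.
\end{cor}

Thus, in the worst case over links, detecting edges of weight $\gamma$ takes $\gamma^{-2/\kappa+o(1)}$ time steps. With half of the events of a Poisson network missing, this is about $\gamma^{-4}$ in place of $\gamma^{-2}$. Particular links can do better, as the logistic link does in \cite{mrw}.

A Gaussian heuristic explains the exponent. If a sum of many counts has variance $\sigma^2$ given the past, then its reconstruction from the records has variance $\sigma^2/\kappa$. An oscillation of frequency $\omega$ in the law of the rates is damped by $e^{-\sigma^2\omega^2/2}$ in the counts, and by the $1/\kappa$ power of this in the records. An oscillation at the noise level $T^{-1/2}$ of the records can therefore have size $T^{-\kappa/2}$ in the counts. The proof builds a link that converts it into the apparent effect of new edges. This imitation must be accurate to $o(T^{-1/2})$, far below the size of the effect itself.

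\subsection{Scope of the Assumptions}

The processes in Theorem~\ref{thm:lower} have input nodes whose rates fluctuate at random. Unreported events inside the network can supply this randomness.

\begin{prop}[Closed networks]\label{prop:closed}
If also $M\ge\log^3T$, the two processes in Theorem~\ref{thm:lower} can be chosen so that every node $j$ obeys $\theta_{t+1,j}=g_j(\nu_j+a_j^\top X_t)$ with $|\nu_j|+\|a_j\|_1\le r$. Here $g_m=g$, and both processes have the same smooth links $g_j$ with values in $[\alpha,\beta]$.
\end{prop}

The auxiliary links $g_j$ depend on $T$ and are not monotone. We do not prove a lower bound for the smaller class in which all nodes share one known admissible link.

Theorem~\ref{thm:upper} uses the fact that all covariates of the target are drawn independently given one past. This fails when the target looks back two steps, and so does the conclusion.

\begin{prop}[Two lags]\label{prop:lags}
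In the Bernoulli model, replace \eqref{eq:glm} by $\theta_{t+1,m}=g(a^\top X_t+\tilde a^\top X_{t-1})$, where $(a,\tilde a)$ has $\ell_1$ norm at most $r$ and at most $\rho$ nonzero entries. There are a constant $C$ and links $g_T$, with slopes between two fixed positive constants, such that the minimax squared error for $a$ is $\gtrsim\log^{-2}T$ whenever $M>\rho\ge C\log T$.
\end{prop}

\section{Conclusion}

A first-order event network can be learned in polynomial time from any positive fraction of its events, whatever its admissible link. The best exponent that holds for all links is the least squared correlation between a count and its record. Two questions remain open. The first is whether an estimator that models all nodes jointly can do better when they share one admissible link. The second is whether polynomial rates for the graph survive when the link is unknown.

\appendix
\section*{Supplementary Material}

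Section~\ref{app:notation} collects notation. Sections~\ref{app:upper} and~\ref{app:upperproofs} treat the upper bound, and Sections~\ref{app:lower} and~\ref{app:lowerproofs} treat the lower bounds.

\section{Notation and Preliminary Remarks}\label{app:notation}

We adjoin the random draws of the algorithm to the filtration as they are used. For $\Delta=(\Delta_0,\Delta')\in\R\times\R^M$, let
\[
Q_t(\Delta)=(\Delta_0+\theta_t^\top\Delta')^2+\|\Delta'\|_2^2.
\]

We use the standard regret bound for online mirror descent with the squared $\ell_{1+1/\log(M+2)}$ distance from the first iterate as regularizer \cite[Section 2]{ss}. Let $\cK\subset\R^{M+1}$ be compact and convex, with $\ell_1$ diameter at most $D$. For any vectors $\gamma_i$ with $\|\gamma_i\|_\infty\le B$, the method produces points $b_i\in\cK$, each depending only on $\gamma_1,\dots,\gamma_{i-1}$, such that
\begin{equation}\label{eq:regret}
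\sum_{i=1}^{T_0}\langle\gamma_i,b_i-b\rangle\le C\,BD\sqrt{T_0\log(M+2)}\qquad\text{for all }b\in\cK,
\end{equation}
where $C$ is an absolute constant.

In the lower bounds, a quantity is \emph{negligible} if it is $O(T^{-C})$ for every $C$. For a random variable, $\|\cdot\|_2$ is its $L^2$ norm. We write $f(\phi)=\log(1+e^\phi)$ in the Bernoulli model and $f(\phi)=e^\phi$ in the Poisson model. A count with natural parameter $\phi$ has rate $f'(\phi)$ and variance $f''(\phi)$.

\section{Statistical Results}\label{app:upper}

Theorem~\ref{thm:upper} rests on Lemma~\ref{lem:inversion} and two further lemmas.

\begin{lemma}[Gradient estimate]\label{lem:gradient}
If $b$ is $\cF_{t-1}$-measurable and $\|b\|_1\le r$, then
\[
\|\widehat G_t(b)\|_\infty\lesssim R^2H,\qquad \big\|\E[\widehat G_t(b)\mid\cF_{t-1}]-G_t(b)\big\|_\infty\lesssim\lambda .
\]
\end{lemma}

\begin{lemma}[Curvature]\label{lem:curvature}
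If $\|b\|_1\le r$, then $\langle G_t(b),b-b^\ast\rangle\gtrsim Q_t(b-b^\ast)$.
\end{lemma}

\section{Proofs of Statistical Results}\label{app:upperproofs}

\subsection{Proof of Theorem \ref{thm:upper}}

The squared error is always at most $4r^2$, so we may assume that $T$ exceeds a constant.

\paragraph{Part 1: One Stage}
Suppose that $b^\ast\in\cK_k$, an event determined before stage $k$ begins. The set $\cK_k$ has $\ell_1$ diameter $\lesssim D_k$. Since only odd times are used, the iterate $b_t$ is $\cF_{t-1}$-measurable. The variables
\[
\big\langle\widehat G_t(b_t)-\E[\widehat G_t(b_t)\mid\cF_{t-1}],\,b_t-b^\ast\big\rangle
\]
are martingale differences of size $\lesssim R^2HD_k$. Combine Azuma's inequality with \eqref{eq:regret} and Lemma~\ref{lem:gradient}. With probability at least $1-(MT)^{-3}$,
\[
\frac1{T_0}\sum_t\langle G_t(b_t),b_t-b^\ast\rangle\lesssim D_k\Big(\lambda+R^2H\sqrt{\frac{\log(MT)}{T_0}}\Big)\lesssim\lambda D_k .
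\]
The last step uses $T_0\gtrsim T/\log T$ and \eqref{eq:lambda}. By Lemma~\ref{lem:curvature} there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:stage}
\frac1{T_0}\sum_tQ_t(b_t-b^\ast)\le C_1\lambda D_k=:\varepsilon_k^2 .
\end{equation}
Jensen's inequality gives $\|\bar a-a^\ast\|_2\le\varepsilon_k$. Every iterate satisfies $|\theta_t^\top(a_t-a^\ast)|\le2\beta D_k$, so it also gives $|\bar\nu-\nu^\ast|\le\varepsilon_k+2\beta D_k$.

\paragraph{Part 2: Restarting}
Suppose that $D_k\ge32C_1\rho\lambda$. The vector $a^{(k+1)}$ is at least as close to $\bar a$ as $a^\ast$ is, and $a^{(k+1)}-a^\ast$ has at most $2\rho$ nonzero entries. Hence
\[
\|a^{(k+1)}-a^\ast\|_1\le2\sqrt{2\rho}\,\varepsilon_k\le D_{k+1},\qquad |\nu^{(k+1)}-\nu^\ast|\le(1+4\beta)D_{k+1}.
\]
So $b^\ast\in\cK_{k+1}$. Since $b^\ast\in\cK_0$, induction and a union bound show that \eqref{eq:stage} holds at the last stage with probability at least $1-1/(MT)$. At that stage $D_k\le\min(r,32C_1\rho\lambda)$, which proves the theorem. \qed

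\subsection{Proof of Lemma \ref{lem:inversion}}

\paragraph{Part 1: One Node}
We claim that for $|u|=1$ and $\theta\in[\alpha,\beta]$:
\begin{enumerate}
\item[(a)] $F_\theta$ is analytic and bounded by one on $\re\zeta>-d$, and $F_\theta(0)=\E_\theta u^X$;
\item[(b)] if $\re\zeta=1$, then $|\psi_{u,\zeta}(Z)|\le1$ and $\E_\theta\psi_{u,\zeta}(Z)=F_\theta(\zeta)$.
\end{enumerate}
The value at zero is immediate, and so is the case $v=0$. Assume $v\ne0$ and note that $\re v=-|v|^2/2$. By \eqref{eq:total}, $V(\theta)+s(\theta)\re\zeta>0$ whenever $\re\zeta>-d$.

In the Bernoulli model, let $A$ and $B$ be the numerator and denominator in \eqref{eq:FB}. For real $x$,
\begin{align*}
|A|^2&=1-|v|^2x(1-x)-s_1\re(\zeta v)-s_1x|v|^2\re\zeta+\tfrac14s_1^2|v|^2|\zeta|^2,\\
|B|^2&=1+s_0|v|^2\re\zeta-s_1\re(\zeta v)+\tfrac14\big(s_1^2|v|^2+s_0(s_0+s_1)|v|^4\big)|\zeta|^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:idB}
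|A|^2-|B|^2=-|v|^2\big(x(1-x)+s(x)\re\zeta\big)-\tfrac14s(0)s(1)|v|^4|\zeta|^2 .
\end{equation}
For $x=\theta$ and $\re\zeta>-d$ this is negative. Thus $B\neq0$ and (a) holds. For $x=\tilde Z$ and $\re\zeta=1$, the first bracket equals $V(Z)/p^2=0$ by \eqref{eq:total}, so $|\psi_{u,\zeta}|\le1$. Unbiasedness holds because $F_x$ is affine in $x$ and $\E_\theta\tilde Z=\theta$.

In the Poisson model, write the exponent in \eqref{eq:FP} as $A/B$. Then
\[
\re(A\overline B)=-\tfrac12|v|^2\big(x+s(x)\re\zeta\big)-\tfrac18s_0s_1|v|^4|\zeta|^2 .
\]
For $x=\theta$ and $\re\zeta>-d$ this is negative, which again gives $B\ne0$ and (a). For $x=-q/p$ and $\re\zeta=1$ the bracket vanishes, so $|F_{-q/p}(\zeta)|\le1$.

The base $1+v/(pB)$ in \eqref{eq:FP} is the fraction in \eqref{eq:FB} with $s_0=0$, $s_1=(1-p)/p$ and $x=1/p$. By the algebraic identity \eqref{eq:idB}, it has modulus one on $\re\zeta=1$. Finally, $Z$ is Poisson with mean $q+p\theta$, so
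\[
\E_\theta\psi_{u,\zeta}(Z)=F_{-q/p}(\zeta)\exp\Big(\frac{(q+p\theta)v}{pB}\Big)=F_\theta(\zeta).
\]

\paragraph{Part 2: All Nodes}
By (b), $|\widehat\chi_u|\le eH/(2\sqrt\pi)\le H$. Let $F$ be the product of the $M$ one-node functions. By (a) it is analytic and bounded by one on $\re\zeta>-d$, and $F(0)=\E_\theta u^X$. The variable $y$ has density $e^{-y^2}/\sqrt\pi$, so independence and (b) give
\[
\E_\theta\widehat\chi_u(Z)=\frac1{2\pi\ii}\int_{\re\zeta=1}F(\zeta)\frac{H^\zeta e^{\zeta^2}}{\zeta}\,d\zeta .
\]
Move the contour to $\re\zeta=-d'$, where $0<d'<d$. The factor $e^{\zeta^2}$ justifies the shift. The residue at zero is $F(0)$, and the remaining integral has modulus at most $e^{d'^2}H^{-d'}/(2\sqrt\pi d')$. Let $d'\uparrow d$. \qed

\subsection{Proof of Lemma \ref{lem:gradient}}

The periodic extension of $g$ has period $4rR$ and bounded derivative. Parseval's identity gives $\sum_kk^2|c_k|^2\lesssim R^2$. By Cauchy--Schwarz, $\sum_k|c_k|\lesssim R$ and $\sum_{|k|>T}|c_k|\lesssim R/\sqrt T$. The same bounds hold for $c'_l$. Thus $W\lesssim R^2$, and the first claim follows from Lemma~\ref{lem:inversion}.

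Let $P_j(x)=\sum_{|k|,|l|\le T}c_kc'_l\exp(\ii\omega_kb^\top\bar x+\ii\omega'_l\bar x_j)$. It is real and bounded by $W$. When $\|x\|_\infty\le R$, it is within $O(R^2/\sqrt T)$ of $g(b^\top\bar x)\bar x_j$. By Lemma~\ref{lem:inversion}, the conditional mean of the first term of $\widehat G_{t,j}(b)$ differs from $\E[P_j(X_t)\mid\cF_{t-1}]$ by $O(WH^{-d})=O(\lambda)$. For the second term, conditioning first on $\cF_t$ and then on $X_t$ gives
\[
\E[\tilde Z_{t+1,m}\tilde Z_{t,j}\mid\cF_{t-1}]=\E[X_{t+1,m}\bar X_{t,j}\mid\cF_{t-1}],\qquad \tilde Z_{t,0}:=1 .
\]

In the Bernoulli model no count or record exceeds $R$. In the Poisson model, the conditional probability that one of them exceeds $R$ at time $t$ or $t+1$ is $O((MT)^{-4})$, by a Chernoff bound. Their moments are bounded, so Cauchy--Schwarz shows that this event changes the expectations above by $O(R^2/T)$. Since $R^2/\sqrt T\le\lambda$, the second claim follows. \qed

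\subsection{Proof of Lemma \ref{lem:curvature}}

Condition on $\cF_{t-1}$ and let $U=(b-b^\ast)^\top\bar X_t$. The counts are independent, with variances bounded below and kurtosis bounded above. Hence $\E U^2\gtrsim Q_t(b-b^\ast)$ and $\E U^4\lesssim(\E U^2)^2$. Also
\[
\langle G_t(b),b-b^\ast\rangle=\E\big[\big(g(b^\top\bar X_t)-g(b^{\ast\top}\bar X_t)\big)U\big].
\]
The integrand is nonnegative. On the event $\mathcal E$ that both arguments of $g$ lie in $[-K,K]$, it is at least $U^2$ times the lower slope bound on that interval. In the Bernoulli model $\mathcal E$ always holds with $K=r$. In the Poisson model, Markov's inequality gives $\mathbb P(\mathcal E^c)\le2r(1+\beta)/K$. For a large constant $K$, Cauchy--Schwarz then gives $\E[U^2;\mathcal E^c]\le\frac12\E U^2$. \qed

\section{Lower Bound Results}\label{app:lower}

We first treat a single horizon $T$, under the hypotheses of Theorem~\ref{thm:lower}.

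\begin{prop}[One horizon]\label{prop:horizon}
Fix an integer $k\ge3$, and put $\delta=1/k$ and $\sigma=T^{-\delta/(k+1)}$. For all large $T$ and every $\nu\in[0,r/2]$ there is a smooth function $\gamma$, supported in $[\nu-\sigma,\nu+\sigma]$ and with $\|\gamma\|_{C^k}\le\sqrt\sigma$, that has the following property. Let $g$ be admissible and equal to $g_0+\gamma$ on this interval. Then $\cP(g)$ contains two processes whose weight vectors have different supports, whose nonzero weights are at least $T^{-\kappa/2-3\delta}$, and whose records are within $\delta$ in total variation.
\end{prop}

The construction uses blocks of nodes with a common random rate. From here on, constants may depend on $k$ and $g_0$. Choose $\theta_\ast=f'(\phi_\ast)\in(\alpha,\beta)$ with $\kappa_\ast:=\kappa(\theta_\ast)\le\kappa+\delta$. Put $L=\log T$ and
\[
J=2k(k+1),\quad n=\Big\lfloor\frac{\min(\rho,L^2)}{J+1}\Big\rfloor,\quad
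\omega^2=\frac{\kappa_\ast L}{nV(\theta_\ast)},\quad \tau^2=\frac1{\sqrt{nL}},\quad \ell=\Big(\frac Ln\Big)^{1/8}.
\]
Then $\sigma^J=T^{-2}$. Since $n/L\to\infty$, we also have
\begin{equation}\label{eq:scales}
\omega\to0,\quad \ell\to0,\quad n\tau^2\to\infty,\quad \omega^2/\tau^2=o(L),\quad \ell^2/\tau^2\gg L,\quad n\ell^2\gg L .
\end{equation}
Let $\varphi(\phi)\propto\exp(-(\phi-\phi_\ast)^2/2\tau^2)$ be normalized to integrate to one on $I=[\phi_\ast-\ell,\phi_\ast+\ell]$. For large $T$ we have $f'(I)\subset[\alpha,\beta]$.

A \emph{block} is generated by drawing $\phi$ from $\varphi$ on $I$, then $n$ independent counts $X$ with natural parameter $\phi$, and then their records $Z$. Let $S$ be the sum of the counts. The variable $S/n$ has bounded moments of every order.

\begin{lemma}[Oscillations in a block]\label{lem:block}
Fix an integer $e\ge0$ and a real number $\mu$, and let $\chi=(S/n)^e\exp(\ii\mu\omega S)$.
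\begin{enumerate}
\item[(a)] There is a function $h$ on $I$ with $|h|\le T^{\mu^2\kappa_\ast/2+o(1)}$ such that $\|\E[h(\phi)\mid X]-\chi\|_2$ is negligible.
\item[(b)] $\|\E[\chi\mid Z]\|_2\le T^{-\mu^2(1-\kappa_\ast)/2+o(1)}$.
\end{enumerate}
\end{lemma}

Part (a) bounds the change in the law of the rate that is needed to plant an oscillation in the counts. Part (b) bounds how much of it reaches the records. The next lemma uses such oscillations to cancel a translation.

\begin{lemma}[Canceling a translation]\label{lem:translation}
Let $\vartheta$ be uniform on $[0,2\pi)^J$. There are a real trigonometric polynomial $\Psi$ and real polynomials $w_1,\dots,w_J$, each vanishing at zero, such that
\[
\E\Big[\Big(1+\sum_{j=1}^Jw_j(D)\cos\vartheta_j\Big)P\big(\Psi(\vartheta)+D\big)\Big]=\E\,P\big(\Psi(\vartheta)\big)
\]
for every real $D$ and every polynomial $P$ of degree at most $J$.
\end{lemma}

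\section{Proofs of Lower Bound Results}\label{app:lowerproofs}

\subsection{Proof of Theorem \ref{thm:lower}}

For large $l$, apply Proposition~\ref{prop:horizon} with horizon $2^l$, in-degree $\min\{\rho_T:2^{l-1}<T\le2^l\}$, bias $\nu_l=1/l$ and smoothness $k_l$. Let $k_l\to\infty$ slowly enough that the proposition applies and $\sigma_l\le l^{-4}$. The intervals $[\nu_l-\sigma_l,\nu_l+\sigma_l]$ are then disjoint, and $\|\gamma_l\|_{C^{k_l}}\le l^{-2}$.

Hence $g=g_0+\sum_{l\ge l_0}\gamma_l$ is $C^\infty$, and it tends to $g_0$ in every $C^k$ norm as $l_0\to\infty$. Near zero, $g_0$ has positive slope and takes values in $(\alpha,\beta)$. So $g$ is admissible for large $l_0$.

For $2^{l-1}<T\le2^l$, use the two processes built for horizon $2^l$. They have both stated properties. If their weight vectors are $a^0$ and $a^1$, Le Cam's two-point inequality gives
\[
\cR_T(g)\ge\tfrac18\|a^0-a^1\|_2^2\,(1-o(1))\ge T^{-\kappa-o(1)}.
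\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:horizon}}

\paragraph{Part 1: The Weights and the Link}
Under hypothesis $0$, the inputs at each time are $J+1$ fresh independent blocks. Their parameters are $\phi_0,\dots,\phi_J$ and their sums are $S_0,\dots,S_J$. All expectations and norms below refer to this law, and $X$ and $Z$ now denote the counts and records of all blocks at one time. Nodes other than the inputs and the target have a constant rate under both hypotheses, and so does the target at time $1$. Put
\[
\eta=T^{-\delta}=\sigma^{k+1},\qquad \epsilon=T^{-\kappa_\ast/2-2\delta},\qquad N=\lceil2(\beta+1)n\rceil .
\]
Under hypothesis $i\in\{0,1\}$ the target has bias $\nu$. It puts weight $\sigma N^{-j}$ on each node of block $j\ge1$, and weight $i\epsilon/N$ on each node of block $0$. For large $T$ these weights satisfy \eqref{eq:glm}, and the nonzero ones are at least $T^{-\kappa/2-3\delta}$. The rate of the target at the next step is
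\[
\theta^i=g\big(\nu+x(S)+i\epsilon S_0/N\big),\qquad x(S)=\sigma\sum_{j=1}^JN^{-j}S_j .
\]

The points $x(s)$, $s\in\{0,\dots,N-1\}^J$, lie in $[0,\sigma)$ and are spaced $\sigma N^{-J}$ apart. Let $B$ be a smooth function supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. With $\Psi$ from Lemma~\ref{lem:translation}, define
\[
\gamma(\nu+x)=\eta\sum_{s\in\{0,\dots,N-1\}^J}\Psi(\omega s)\,B\Big(\frac{x-x(s)}{\sigma N^{-J}}\Big).
\]
The bumps are disjoint, so $\|\gamma\|_{C^k}\lesssim\eta(N^J/\sigma)^k=\sigma T^{o(1)}\le\sqrt\sigma$.

Let $\mathcal E$ be the event that $S_j<N$ for all $j$. Its complement has probability $e^{-\Omega(n)}$, which is negligible. Put $\bar\theta=g_0(\nu)$ and $\vartheta=(\omega S_1,\dots,\omega S_J)$. Let $\Gamma$ be the degree $J$ Taylor polynomial of $g_0(\nu+\cdot)-\bar\theta$ at zero. Since $\epsilon\ll\sigma N^{-J}$, on $\mathcal E$ both arguments of $g$ fall in the flat part of the same bump. Thus on $\mathcal E$,
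\begin{equation}\label{eq:rates}
\theta^i-\bar\theta=\Gamma(x(S))+\eta\big(\Psi(\vartheta)+iD\big)+O(T^{-2}),\qquad
D=\frac{\Gamma(x(S)+\epsilon S_0/N)-\Gamma(x(S))}{\eta}.
\end{equation}
In particular $|\theta^i-\bar\theta|\lesssim\sigma$ on $\mathcal E$. Note that $D$ is a polynomial of degree at most $J$ in $(S_0/n,\dots,S_J/n)$, with coefficients $O(\epsilon/\eta)=O(T^{-\kappa_\ast/2-\delta})$.

\paragraph{Part 2: The Inputs Under Hypothesis 1}
Call a product $\prod_j(S_j/n)^{e_j}\exp(\ii\mu_j\omega S_j)$ an \emph{oscillating term} if the $e_j$ and $\mu_j$ are bounded integers, $e_j\ge0$, and $\mu\ne0$. Let $\Xi$ be any combination of boundedly many oscillating terms with coefficients $O(\epsilon/\eta)$. The blocks are independent, so Lemma~\ref{lem:block}(b) gives
\begin{equation}\label{eq:hidden}
\|\E[\Xi\mid Z]\|_2\le T^{-\kappa_\ast/2-\delta}\,T^{-(1-\kappa_\ast)/2+o(1)}=T^{-1/2-\delta+o(1)} .
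\end{equation}

The variable $w=\sum_{j=1}^Jw_j(D)\cos\vartheta_j$ is such a combination, because $w_j(0)=0$. Each of its terms has $\sum_j\mu_j^2=1$. Apply Lemma~\ref{lem:block}(a) to each factor of each term, multiply, sum and take the real part. This gives a real function $h(\phi_0,\dots,\phi_J)$ such that
\[
|h|\le T^{-\delta+o(1)},\qquad \|\E[h\mid X]-w\|_2\ \text{ is negligible}.
\]
By \eqref{eq:hidden}, $|\E h|\le T^{-1/2-\delta+o(1)}$.

Under hypothesis $1$, draw $(\phi_0,\dots,\phi_J)$ independently at each time, with density $(1+h)/(1+\E h)$ relative to hypothesis $0$. We include the parameters for time $t$ in $\cF_{t-1}$, so both processes belong to $\cP(g)$. The likelihood ratio of $X$ is $\Lambda=(1+\E[h\mid X])/(1+\E h)$. It satisfies
\begin{equation}\label{eq:ratio}
0\le\Lambda\le2,\qquad\|\Lambda-(1+w)\|_2\le T^{-1/2-\delta+o(1)} .
\end{equation}

\paragraph{Part 3: Matching Moments}
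For $0\le l\le J$, consider
\[
\Xi_l=(1+w)\big(\Gamma(x(S))+\eta\Psi(\vartheta)+\eta D\big)^l-\big(\Gamma(x(S))+\eta\Psi(\vartheta)\big)^l .
\]
Regard it as a polynomial in $S/n$ and a trigonometric polynomial in a separate variable $\vartheta$. Every summand that survives the subtraction contains a factor $D$, so all coefficients are $O(\epsilon/\eta)$. By Lemma~\ref{lem:translation}, its average over $\vartheta$ is zero for every value of $S/n$. It therefore contains only oscillating terms, and \eqref{eq:hidden} applies. Together with \eqref{eq:rates} and \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:moments}
\big\|\E\big[\Lambda(\theta^1-\bar\theta)^l-(\theta^0-\bar\theta)^l\mid Z\big]\big\|_2\le T^{-1/2-\delta+o(1)},\qquad 0\le l\le J .
\end{equation}
The event $\mathcal E^c$ contributes a negligible amount here, since all variables involved have bounded moments. We also have $\|(\theta^i-\bar\theta)^{J+1}\|_2\lesssim T^{-2}$.

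\paragraph{Part 4: The Law of the Data}
Let $Y$ be the true count of the target at the next step, and let $\Phi_y(\theta)$ be the probability that a count of rate $\theta$ equals $y$. Relative to the law of $Z$ under hypothesis $0$ times counting measure, the two densities of $(Z,Y)$ are
\[
\E[\Phi_y(\theta^0)\mid Z]\qquad\text{and}\qquad\E[\Lambda\Phi_y(\theta^1)\mid Z].
\]
In both models, for $\theta\in[\alpha,\beta]$, $l\le J+1$ and every possible value $y$,
\[
\Phi_y(\theta)\gtrsim\frac{\alpha^y}{y!},\qquad|\Phi_y^{(l)}(\theta)|\lesssim(1+y)^{J+1}\frac{\beta^y}{y!}.
\]
Expand $\Phi_y$ to degree $J$ about $\bar\theta$ and use \eqref{eq:moments}. The chi-square divergence between the two laws of $(Z,Y)$ is at most
\[
T^{-1-2\delta+o(1)}\sum_{y\ge0}(1+y)^{2J+2}\frac{(\beta^2/\alpha)^y}{y!}=o(1/T).
\]
The pairs $(Z,Y)$ from different times are independent and identically distributed, so $T$ of them are at total variation distance $o(1)$. The observed data are obtained from these pairs by the same randomization under both hypotheses. All estimates are uniform in $\nu\in[0,r/2]$. \qed

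\subsection{Proof of Lemma \ref{lem:block}}

\paragraph{Part (a)}
Let $\zeta=\ii\mu\omega+z/n$ with $|z|=1$. The probability $P_\phi(x)$ of a vector of $n$ counts with sum $S$ is $\exp(\phi S-nf(\phi))$ times a factor free of $\phi$. It is analytic in $\phi$ near $\phi_\ast$. A change of variable gives
\[
\exp(\zeta S)\int_I\varphi(\phi)P_\phi(x)\,d\phi=\int_{I+\zeta}\varphi(\phi)h_\zeta(\phi)P_\phi(x)\,d\phi,
\]
where
\[
h_\zeta(\phi)=\frac{\varphi(\phi-\zeta)}{\varphi(\phi)}\exp\big(nf(\phi)-nf(\phi-\zeta)\big).
\]
By \eqref{eq:scales}, $|\varphi(\phi-t\zeta)|/\varphi(\phi)=T^{o(1)}$ uniformly in $\phi\in I$ and $t\in[0,1]$. Taylor's formula gives, for $\phi\in I$,
\[
n\re\big(f(\phi)-f(\phi-\zeta)\big)=\tfrac12nf''(\phi)\mu^2\omega^2+O(1+n\omega^3)=\tfrac12\mu^2\kappa_\ast L+o(L).
\]
So $|h_\zeta|\le T^{\mu^2\kappa_\ast/2+o(1)}$ on $I$.

Move the contour from $I+\zeta$ back to $I$. On the two connecting segments, $|\varphi(\phi-\zeta)|\le T^{o(1)}\varphi(\phi_\ast\pm\ell)$, which is negligible by \eqref{eq:scales}. The modulus of the rest of the integrand, summed over $x$, equals
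\[
\exp\big(nf(\re\phi)-n\re f(\phi-\zeta)\big)=T^{O(1)}.
\]
Hence $\E[h_\zeta(\phi)\mid X]-\exp(\zeta S)$ is negligible in $L^1$, uniformly in $z$.

Now put
\[
h=\frac{e!}{2\pi\ii}\oint_{|z|=1}h_{\ii\mu\omega+z/n}\,\frac{dz}{z^{e+1}} .
\]
The same integral applied to $\exp(\zeta S)$ gives $\chi$. So $U=\E[h(\phi)\mid X]-\chi$ is negligible in $L^1$. It is $T^{O(1)}$ in $L^4$, and $\|U\|_2\le\|U\|_1^{1/3}\|U\|_4^{2/3}$ completes part (a).

\paragraph{Part (b)}
Let $t=\mu\omega/\kappa_\ast$. Take $h$ from part (a) with $\mu$ replaced by $\mu-\mu/\kappa_\ast$, so that
\[
|h|\le T^{\mu^2(1-\kappa_\ast)^2/(2\kappa_\ast)+o(1)}.
\]
The variables $\phi$ and $Z$ are independent given $X$. Hence, up to an error that is negligible in $L^2$,
\[
\E[\chi\mid Z]=\E\big[h(\phi)\,\E[\exp(\ii tS)\mid\phi,Z]\ \big|\ Z\big].
\]

Given $(\phi,Z)$, the counts are independent. In the Bernoulli model each is a Bernoulli variable. In the Poisson model, with $\theta=f'(\phi)$, the count $X_j$ is the sum of independent $\mathrm{Binomial}(Z_j,p\theta/(q+p\theta))$ and $\mathrm{Poisson}((1-p)\theta)$ variables. Any Bernoulli or Poisson variable $U$ satisfies $|\E\exp(\ii tU)|\le\exp(-(1-\cos t)\Var U)$. Therefore
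\[
\big|\E[\exp(\ii tS)\mid\phi,Z]\big|\le\exp\big(-(1-\cos t)\Var(S\mid\phi,Z)\big).
\]

In both models the conditional mean and variance of $X_j$ are affine in $Z_j$, with coefficients continuous in $\phi$. Because the conditional mean is affine, the conditional variance has expectation $(1-\kappa(\theta))V(\theta)$ given $\phi$. By Bernstein's inequality and \eqref{eq:scales}, the average of the $Z_j$ is $q+p\theta_\ast+O(\ell)$ outside an event of negligible probability. Off that event,
\[
\Var(S\mid\phi,Z)=nV(\theta_\ast)(1-\kappa_\ast+o(1)),\qquad
\big|\E[\exp(\ii tS)\mid\phi,Z]\big|\le T^{-\mu^2(1-\kappa_\ast)/(2\kappa_\ast)+o(1)} .
\]
Multiplying by the bound on $h$ gives $T^{-\mu^2(1-\kappa_\ast)/2+o(1)}$. The exceptional event contributes a negligible amount, because $|h|=T^{O(1)}$. \qed

\subsection{Proof of Lemma \ref{lem:translation}}

Take $P(x)=(x-D)^l$ for $0\le l\le J$. The case $l=0$ is automatic, so the claim is equivalent to
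\[
\sum_{j=1}^Jw_j(D)\,\E[\Psi^l\cos\vartheta_j]=\E(\Psi-D)^l-\E\Psi^l,\qquad1\le l\le J .
\]
The right side is a polynomial in $D$ that vanishes at zero. It suffices to find $\Psi$ for which the matrix $(\E[\Psi^l\cos\vartheta_j])_{l,j}$ is invertible.

Choose disjoint small balls $B_1,\dots,B_J$ in the torus, with $B_i$ centered at a point where $\cos\vartheta_j=\mathbf 1\{i=j\}$ for all $j$. The matrix $(\E[\cos\vartheta_j\mid B_i])_{i,j}$ is close to the identity, so $(\E[\mathbf 1_{B_i}\cos\vartheta_j])_{i,j}$ is invertible. For $\Psi_0=\sum_ii\,\mathbf 1_{B_i}$, the matrix of interest is the Vandermonde matrix $(i^l)_{l,i}$ times this one, and is thus invertible. The Fej\'er means of $\Psi_0$ are uniformly bounded and converge to it in $L^1$. A Fej\'er mean of high enough order can therefore serve as $\Psi$. \qed

\subsection{Proof of Proposition \ref{prop:closed}}

For a node of constant rate, let $c=\E\,|\E[(-1)^X\mid Z]|$. Since $(p,q)\ne(1,0)$, some value of $Z$ leaves both parities possible, so $c<1$. If $\xi=\pm1$ is the parity of the total count of $n_0$ independent such nodes, then
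\begin{equation}\label{eq:parity}
\E\,\big|\E[\xi\mid\text{their records}]\big|=c^{n_0}.
\end{equation}

To the construction of Proposition~\ref{prop:horizon}, add $n_0$ groups of $n_0$ source nodes of constant rate, started at time $0$. Take $n_0=\lceil C\log T\rceil$ with $C$ large. By \eqref{eq:parity}, the $n_0$ group parities are within $T^{-3}$ in total variation of fair coins independent of the records of the sources.

Under either hypothesis, round $(\phi_0,\dots,\phi_J)$ to a grid of mesh $T^{-3}$, and round the probabilities of the grid points to multiples of $2^{-n_0}$. For large $C$ this changes the law of the block counts by $O(T^{-2})$ in total variation. The rounded vector can be written as a function of $n_0$ coins. Let the block rates at time $t$ be given by this function of the parities at time $t-1$. Altogether, the distance between the two laws of the data grows by $O(1/T)$.

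It remains to write these rates in GLM form. Give each block node small weights on the sources, and bias $i\nu'$ under hypothesis $i$. Choose $\nu'$ and the weights to be linearly independent over the rationals. The argument of the link then determines both $i$ and the source counts. So a single smooth link with values in $[\alpha,\beta]$ can take the required values at the finitely many configurations with all counts at most $T$. The other configurations have negligible probability.

For fixed $k$ the construction uses $O(\log^2T)$ nodes. In the proof of Theorem~\ref{thm:lower}, let $k_l$ grow slowly enough that at most $\log^3T$ are used. \qed

\subsection{Proof of Proposition \ref{prop:lags}}

Let $\bar\theta=(\alpha+\beta)/2$. Take $n=\lceil C'\log T\rceil$ source nodes of rate $\bar\theta$, with sum $S_t$ and parity $\xi_t=(-1)^{S_t}$. Add a relay node whose count $U_t$ has rate $\bar\theta-8\bar\theta\epsilon\,\xi_{t-1}$. The two hypotheses are $\epsilon=0$ and $\epsilon=\epsilon_1$, where $\epsilon_1\le1/4$ is a small positive constant. Let the argument of the link of the target be
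\[
\frac{r}{4n}\big(2S_{t-1}+(1+\epsilon)U_t\big).
\]

Fix a smooth function $\gamma$ of period $4$ with $|\gamma'|\le1/2$. Require it to vanish at even integers and to equal $(-1)^s/8$ on $[2s+1,2s+5/4]$ for each integer $s$. For a small constant $c_0>0$, define
\[
g_T\Big(\frac{rx}{4n}\Big)=\bar\theta+\frac{c_0}{n}\big(x+\gamma(x)\big).
\]
This link maps $[-r,r]$ into $[\alpha,\beta]$, and its slope lies in $[2c_0/r,6c_0/r]$. Dropping time indices, the count $Y$ of the target has rate $\bar\theta+\frac{c_0}n\big(2S+U(1+\epsilon+\xi/8)\big)$.

Given the source counts, the law of $(U,Y)$ is determined linearly by the means of $U$, $Y(1-U)$ and $YU$. Passing from $\epsilon=0$ to $\epsilon=\epsilon_1$ changes these means by $-8\bar\theta\epsilon_1\xi$ times
\[
1,\qquad-\Big(\bar\theta+\frac{2c_0S}n\Big),\qquad\bar\theta+\frac{c_0}n(2S+1+\epsilon_1),
\]
respectively. In the last case, the terms free of $\xi$ cancel because $\xi^2=1$.

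Let $Z$ be the records of the sources. As in \eqref{eq:parity}, $\E|\E[\xi\mid Z]|=c^n$ and $\E|\E[\xi S\mid Z]|\le nc^{n-1}$. For large $C'$, the two laws of $(Z,U,Y)$ are therefore within $T^{-2}$ in total variation. These triples are independent over time, so the two laws of the data are within $O(1/T)$. The weights on the relay differ by $r\epsilon_1/(4n)$, and Le Cam's inequality gives the claim. \qed

\end{document}
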